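\documentclass[a4paper,10pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}[definition]{Example}
\theoremstyle{plain}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[definition]{Remark}
\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\W}{\mathcal W}
\newcommand{\X}{\mathcal X}
\newcommand{\I}{\mathcal I}
\newcommand{\cO}{\mathcal O}
\newcommand{\eul}{\mathrm e}
\newcommand{\imag}{\mathrm i}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\diag}{diag}
\setlist[enumerate]{label=(\alph*)}

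\begin{document}
\title{On nearly optimal controls of implicit difference equations:\\ lower bounds and a sharp uniform rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how well the infimum of a feasible linear-quadratic control problem with zero terminal state can be approached. The system is a regular implicit difference equation of any index, and the weights may be indefinite or singular. Let $\Gamma_N$ be the least extra cost of coming to rest within $N$ steps. We prove that $N\Gamma_N\le n^2M\Gamma_M$ for all $M\le N$ and every feasible problem with $n$ states, and that the constant $n^2$ is optimal for every $n$. For each initial state at which the infimum is not attained, we determine the exact growth order of nearly optimal trajectories in every $\ell^p$-norm, and the exact order of $\Gamma_N$ if it is eventually finite. The possible exponents are given by the unimodular blocks of the palindromic pencil. The uniform bound comes from the solution of an extremal problem for orthogonal polynomials, which also gives the best constant in the $L^2$--$L^\infty$ inequality for exponential sums with imaginary exponents.
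\end{abstract}

\section{Introduction}

We consider the minimization of
\begin{equation}\label{eq:cost}
\mathcal J(x,u)=\sum_{j=0}^\infty\begin{pmatrix}x_j\\u_j\end{pmatrix}^*\mathcal Q\begin{pmatrix}x_j\\u_j\end{pmatrix},
\qquad \mathcal Q=\begin{bmatrix}Q&S\\S^*&R\end{bmatrix}=\mathcal Q^*,
\end{equation}
over the solutions of
\begin{equation}\label{eq:ide}
Ex_{j+1}=Ax_j+Bu_j,\qquad Ex_0=Ex^0,\qquad \lim_{j\to\infty}Ex_j=0,
\end{equation}
where $E,A\in\C^{n\times n}$, $B\in\C^{n\times m}$, and $\det(zE-A)\not\equiv0$. The infimum is denoted by $\W_+(Ex^0)$.

Bankmann and Voigt \cite{BV} analyze this problem without definiteness or index assumptions. Their tools are a Lur'e equation and the palindromic pencil
\begin{equation}\label{eq:pal}
\mathcal P(z)=\begin{bmatrix}0&zE-A&-B\\zA^*-E^*&(z-1)Q&(z-1)S\\zB^*&(z-1)S^*&(z-1)R\end{bmatrix}.
\end{equation}
They approach the infimum by a density argument, which says nothing about the length or size of the approximating trajectories. They also remark, without giving the result, that the existence of optimal controls can be read from the Kronecker structure of $\mathcal P(z)$ \cite[Section 7.3]{BV}.

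Some quantitative facts are known for explicit systems. Convergence of the Riccati recursion in the presence of unimodular closed-loop eigenvalues is studied in \cite{CGS}, and null controllability with vanishing energy in \cite{PZ}. For regular problems of this critical type, the doubling algorithm is known to converge linearly with rate $1/2$ under suitable assumptions \cite{HL}. This corresponds to an error $O(1/N)$ at horizon $N$, with a constant that depends on the problem. In continuous time, the growth of minimizing sequences that approach impulsive controls is measured in \cite{GS}, and the cost of very short horizons in \cite{Sei}.

Our aim is to determine how far the approximation statement of \cite{BV} can be made quantitative, in the generality of that paper. Let $\W_N(Ex^0)$ be the infimum over the trajectories that vanish from time $N$ on, and put $\Gamma_N=\W_N-\W_+$. The main result is that every feasible problem satisfies
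\begin{equation}\label{eq:main}
N\,\Gamma_N\le(\rk E)^2\,M\,\Gamma_M,\qquad 1\le M\le N,
\end{equation}
and that no smaller function of $\rk E$ can serve as the constant. No spectral gap, condition number, or norm of the data enters \eqref{eq:main}.

We proceed in the following order. Section~\ref{sec:prelim} reduces the problem to a minimum energy problem, and Section~\ref{sec:pencil} relates the latter to $\mathcal P(z)$.

In Section~\ref{sec:extremal} we show that a monic polynomial of degree $d$ with zeros in the closed unit disc has, for each $N\ge d$, a monic multiple of degree $N$ whose squared coefficient norm is at most
\begin{equation}\label{eq:rho}
\rho(d,N):=\frac{(N+d)!\,(N-d)!}{(N!)^2}.
\end{equation}
The worst case is $(z-1)^d$. Small polynomials with prescribed zeros are a classical tool in Tur\'an's power sum theory \cite{Hal}, and the case of one multiple zero is classical as well \cite{LSV}. What we add is that this case is extremal. As a by-product, exponential sums $f$ with $d$ non-decaying terms satisfy $|f(0)|\le d\,\|f\|_{L^2[0,1]}$, which is sharp. The best earlier constants known to us are $2d$, due to K\'os \cite{Kos}, and $\pi d/2$ for imaginary exponents, due to Erd\'elyi \cite{Erd}.

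Section~\ref{sec:uniform} proves \eqref{eq:main}, and Section~\ref{sec:lower} contains the lower bounds. Suppose that the largest elementary divisor of $\mathcal P(z)$ on the unit circle has degree $2k$ or $2k+1$ with $k\ge1$. Then, for generic consistent $x^0$, the least $\ell^p$-norm of an $\eps$-optimal trajectory has exact order
\[
\eps^{-(k-1+1/p)}.
\]
We also find the exponents for all other initial states. Finally, we compute $\lim N\Gamma_N$ for the states that can be brought to rest, which shows that \eqref{eq:main} is sharp.

\section*{Nomenclature}
\begin{tabular}{@{}ll}
$\T$, $\int$ & unit circle, integral over $\T$ with respect to normalized arc length\\
$G^\sim(z)$ & $G(1/\bar z)^*$ for a rational matrix $G$\\
$\varphi^\#(z)$ & $z^M\varphi^\sim(z)$ for a polynomial $\varphi$ of degree $M$\\
$\|P\|$ & Euclidean norm of the coefficients of a polynomial $P$, so that $\|P\|^2=\int|P|^2$\\
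$\|\cdot\|_p$ & $\ell^p$-norm of a sequence of vectors\\
$\Delta$, $\nabla$ & $\Delta y_j=y_{j+1}-y_j$ and $\nabla y_j=y_j-y_{j-1}$\\
$a\asymp b$ & $a/b$ stays between two positive constants
\end{tabular}

\section{Mathematical Preliminaries}\label{sec:prelim}

\subsection{Feedback Equivalence}

By \cite[Proposition 2.12]{IR}, see also \cite[Section 2.2]{BV}, there are invertible $W,T$ and a matrix $F_0$ with
\begin{equation}\label{eq:fef}
W\begin{bmatrix}zE-A&-B\end{bmatrix}\begin{bmatrix}T&0\\F_0T&I\end{bmatrix}
=\begin{bmatrix}zI_{n_1}-A_1&0&0&-B_1\\0&-I&zE_{23}&-B_2\\0&0&zE_{33}-I&0\end{bmatrix},
\end{equation}
where $E_{33}$ is nilpotent. In these coordinates the solutions of the difference equation are the sequences $(\xi_j,-B_2\nu_j,0,\nu_j)$ with $\xi_{j+1}=A_1\xi_j+B_1\nu_j$. Hence there are matrices $V,Y$ of full column rank such that the solutions in the original coordinates are $(x_j,u_j)=V(\xi_j,\nu_j)$, and
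\begin{equation}\label{eq:VY}
\begin{bmatrix}zE-A&-B\end{bmatrix}V=Y\begin{bmatrix}zI-A_1&-B_1\end{bmatrix}.
\end{equation}
In particular, $Ex_j=Y\xi_j$. We call $x^0$ \emph{consistent} if $Ex^0=Y\xi^0$ for some $\xi^0$, and we use $\xi^0\in\C^{n_1}$ to label the initial condition. Note that $n_1\le\rk E$. We assume $n_1\ge1$, since otherwise there is only the zero initial condition.

\subsection{Linear-Quadratic Optimal Control}

\begin{definition}
A trajectory is \emph{admissible} if it satisfies \eqref{eq:ide} and the series \eqref{eq:cost} converges. The problem is \emph{feasible} if the infimum $\W_+(Ex^0)$ of $\mathcal J$ over the admissible trajectories is finite for each consistent $x^0$. In this case we put, for $N\ge1$, $\eps>0$, and $1\le p\le\infty$,
\begin{align*}
\W_N(Ex^0)&:=\inf\{\mathcal J(x,u)\mid (x,u)\text{ admissible},\ (x_j,u_j)=0\text{ for }j\ge N\},\\
\Gamma_N(\xi^0)&:=\W_N(Ex^0)-\W_+(Ex^0)\in[0,\infty],\\
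\mathcal N_p(\eps,\xi^0)&:=\inf\{\|(x,u)\|_p\mid (x,u)\text{ admissible},\ \mathcal J(x,u)\le\W_+(Ex^0)+\eps\}.
\end{align*}
\end{definition}

\begin{example}\label{ex:chain}
Let $E=I_n$, let $A$ be the upper triangular Jordan block with eigenvalue one, let $B$ be the last unit vector $e_n$, and let $\mathcal J=\|u\|_2^2$. The system is controllable and the cost is non-negative, so the problem is feasible. This chain of $n$ summators will turn out to be extremal.
\end{example}

The next proposition is a form of the Lur'e equation of \cite{BV}. Its proof is the classical dynamic programming argument, cf.\ \cite{Wil}.

\begin{proposition}\label{prop:normal}
Let the problem be feasible. Then there is an invertible linear change of variables $(\xi,\nu)\mapsto(\xi,v,r)$ after which the system reads
\begin{equation}\label{eq:normal}
\xi_{j+1}=A_c\xi_j+B_vv_j+B_rr_j
\end{equation}
and the following statements hold:
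\begin{enumerate}
\item A trajectory with $\xi_0=\xi^0$ is admissible if and only if $\xi_j\to0$ and $v\in\ell^2$. In this case $\mathcal J=\W_+(Ex^0)+\|v\|_2^2$.
\item The system \eqref{eq:normal} is stabilizable, and $A_c^{n_1}B_r=0$.
\item All eigenvalues of $A_c$ lie in the closed unit disc.
\end{enumerate}
\end{proposition}

\begin{proof}
Every state can be driven to zero asymptotically, so $(A_1,B_1)$ is stabilizable. We can therefore choose an $\ell^2$-trajectory $w_\xi$ that starts at $\xi$ and depends linearly on $\xi$. By feasibility, $\mathcal J$ is positive semi-definite on the space of $\ell^2$-trajectories starting at zero. For the same reason, pairing with $w_\xi$ by the sesquilinear form of $\mathcal J$ is a functional $l_\xi$ on this space that is bounded with respect to $\mathcal J^{1/2}$. The infimum of $\mathcal J$ over the $\ell^2$-trajectories starting at $\xi$ equals $\mathcal J(w_\xi)-\|l_\xi\|^2$. It is thus a Hermitian form $\xi^*X\xi$.

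Splitting off the first time step shows that the left-hand side of
\begin{equation}\label{eq:lure}
\begin{pmatrix}\xi\\\nu\end{pmatrix}^*V^*\mathcal QV\begin{pmatrix}\xi\\\nu\end{pmatrix}
+(A_1\xi+B_1\nu)^*X(A_1\xi+B_1\nu)-\xi^*X\xi=\|L(\nu-F\xi)\|^2
\end{equation}
has infimum zero over $\nu$ for every $\xi$. Completing the square gives \eqref{eq:lure} with some $F$ and some $L$ of full row rank. Let $L^+$ be a right inverse of $L$ and $L_0$ a basis matrix of $\ker L$. The substitution $\nu=F\xi+L^+v+L_0r$ gives \eqref{eq:normal} with $A_c=A_1+B_1F$, $B_v=B_1L^+$, and $B_r=B_1L_0$.

We may replace $F$ by any $F+L_0F_1$ without changing \eqref{eq:lure}. By pole placement we can thus make $A_c$ nilpotent on the reachable subspace of $(A_c,B_r)$. This gives (b).

By \eqref{eq:lure}, the first $N$ terms of \eqref{eq:cost} add up to $\xi_0^*X\xi_0-\xi_N^*X\xi_N+\sum_{j<N}\|v_j\|^2$. Hence $\W_+(Ex^0)=(\xi^0)^*X\xi^0$, and (a) follows.

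Finally, let $\eta^*A_c=\lambda\eta^*$ with $|\lambda|>1$. Then $\eta^*B_r=0$ by (b), so admissible trajectories satisfy $\eta^*\xi^0=-\sum_j\lambda^{-j-1}\eta^*B_vv_j$. By (a), $\|v\|_2$ can be made arbitrarily small for every $\xi^0$. Therefore $\eta=0$.
\end{proof}

\begin{remark}
\begin{enumerate}
\item For real data the construction can be done over $\R$. Taking real parts of $(\xi,v,r)$ then shows that, for real $x^0$, the quantities $\Gamma_N$ and $\mathcal N_p$ are the same over both fields.
\item Eigenvalues on $\T$ cannot be excluded in Proposition~\ref{prop:normal}(c). In Example~\ref{ex:chain} with $n=1$, equation \eqref{eq:lure} forces $X=0$ and $A_c=1$. The implication from feasibility to a stabilizing solution in \cite[Section 7.2]{BV} therefore needs $|\lambda|>1$ in place of $|\lambda|\ge1$ in the definition of such solutions. We do not use that implication.
\end{enumerate}
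\end{remark}

\subsection{Adjoint Sequences}

From now on we fix \eqref{eq:normal}. By Proposition~\ref{prop:normal}(a), $\Gamma_N(\xi^0)$ is the least value of $\sum_{j<N}\|v_j\|^2$ with which $\xi_N=0$ can be achieved. We call $\mu_0,\dots,\mu_N\in\C^{n_1}$ an \emph{adjoint sequence} if
\[
\mu_{j-1}=A_c^*\mu_j\quad\text{and}\quad B_r^*\mu_j=0,\qquad 1\le j\le N.
\]

\begin{lemma}\label{lem:dual}
Let $0\le\gamma<\infty$. Then $\Gamma_N(\xi^0)\le\gamma$ if and only if all adjoint sequences satisfy
\[
|\mu_0^*\xi^0|^2\le\gamma\sum_{j=1}^N\|B_v^*\mu_j\|^2 .
\]
\end{lemma}

\begin{proof}
Along \eqref{eq:normal} we have $\mu_N^*\xi_N=\mu_0^*\xi^0+\sum_{j=1}^N(B_v^*\mu_j)^*v_{j-1}$. Necessity follows from the Cauchy--Schwarz inequality.

Conversely, the inequality says that $(B_v^*\mu_j)_j\mapsto-(\xi^0)^*\mu_0$ is a well-defined functional of norm at most $\sqrt\gamma$. Its representing vector $v$ satisfies $\|v\|_2^2\le\gamma$ and gives $\mu_N^*\xi_N=0$ for all adjoint sequences. The vectors $\mu_N$ that occur form the orthogonal complement of $\im[B_r,\dots,A_c^{N-1}B_r]$. So $\xi_N$ lies in this image, and a suitable choice of $r$ makes it zero.
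\end{proof}

\section{Unimodular Blocks of the Palindromic Pencil}\label{sec:pencil}

The doubling of Jordan blocks on the stability boundary is familiar from Riccati theory. We need it for the pencil \eqref{eq:pal}, which may be singular and has additional eigenvalues at one.

\begin{proposition}\label{prop:pencil}
Let the problem be feasible and $\lambda\in\T$. The elementary divisors $(z-\lambda)^s$ of $\mathcal P(z)$ with $s\ge2$ correspond bijectively to the Jordan blocks of $A_c$ at $\lambda$. A block of size $k$ corresponds to $s=2k$ if $\lambda\ne1$, and to $s=2k+1$ if $\lambda=1$.
\end{proposition}

\begin{proof}
Let $\cO$ be the ring of rational functions without a pole at $\lambda$. It is invariant under $\sim$. Below, equivalence means equivalence of matrices over $\cO$.

Put $G=[zE-A,\,-B]$ and $G_1=[zI-A_1,\,-B_1]$. Both have full row rank at $\lambda$, by stabilizability and \eqref{eq:fef}. Let $U_0$ be a right inverse of $G$ over $\cO$, and let the $m$ columns of $U_1$ be a basis of the kernel of $G_1$ over $\cO$. By \eqref{eq:VY}, $U=[U_0,\,VU_1]$ is invertible over $\cO$ and $GU=[I,\,0]$. Therefore
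\[
\begin{bmatrix}I&0\\0&U^\sim\end{bmatrix}\mathcal P\begin{bmatrix}I&0\\0&U\end{bmatrix}
=\begin{bmatrix}0&I&0\\-zI&*&*\\0&*&(z-1)\Psi\end{bmatrix},\qquad \Psi:=U_1^\sim V^*\mathcal QVU_1 .
\]
Thus $\mathcal P$ is equivalent to $\diag(I,(z-1)\Psi)$. Since $[A_1,\,B_1]U_1=z[I,\,0]U_1$, the terms containing $X$ in \eqref{eq:lure} cancel, and $\Psi=H^\sim H$ with $H=[-LF,\,L]U_1$.

The matrix obtained by placing $[-LF,\,L]$ below $G_1$ is equivalent to $\diag(I,H)$. In the variables $(\xi,v,r)$ it equals
\[
\begin{bmatrix}zI-A_c&-B_v&-B_r\\0&I&0\end{bmatrix}.
\]
The last block column can be eliminated, because $(zI-A_c)^{-1}B_r$ has no pole at $\lambda$. So the Smith form of $H$ over $\cO$ is $[D,\,0]$ with $D=\diag((z-\lambda)^{\kappa_i})$ and $0\le\kappa_1\le\kappa_2\le\cdots$, where the positive $\kappa_i$ are the sizes of the Jordan blocks of $A_c$ at $\lambda$.

It follows that $\Psi$ is equivalent to $\diag(D\Omega D,0)$ for some $\Omega$ over $\cO$ with $\Omega(\lambda)\succ0$. The leading principal minors of $\Omega$ are units. Hence $\Omega=\Omega_l\Omega_d\Omega_u$ with lower triangular, diagonal, and upper triangular factors that are invertible over $\cO$. By the ordering of the $\kappa_i$, the matrices $D\Omega_lD^{-1}$ and $D^{-1}\Omega_uD$ are invertible over $\cO$, too. Thus $\mathcal P$ is equivalent to $\diag(I,(z-1)D^2,0)$.
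\end{proof}

\begin{example}[Example~\ref{ex:chain} revisited]\label{ex:chain2}
Here $V=I$ and $U_1=(1,z-1,\dots,(z-1)^n)^T$, so $\Psi=(z-1)^n(z^{-1}-1)^n$. The pencil has the single elementary divisor $(z-1)^{2n+1}$, and $A_c$ has a Jordan block of size $n$ at one. Since single-input pole placement is unique, $A_c=A$.
\end{example}

\section{An Extremal Problem on the Unit Circle}\label{sec:extremal}

For a continuous weight $w\ge0$ on $\T$ with $w\not\equiv0$, put
\[
\delta_M(w):=\min\Big\{\int|\varphi|^2w\ \Big|\ \varphi\text{ monic of degree }M\Big\},\qquad M\ge0.
\]
This is a quotient of two positive Toeplitz determinants, hence a smooth function of finitely many moments of $w$. We use the following standard facts \cite[Chapters 1 and 2]{Sim}. If $\varphi$ is the minimizer, then $\varphi^\#$ is orthogonal to $z,\dots,z^M$ in $L^2(w)$, and
\begin{equation}\label{eq:szego}
\delta_{M+1}(w)=(1-|a|^2)\,\delta_M(w),\qquad\text{where}\quad a\,\delta_M(w)=\int z\varphi\,\overline{\varphi^\#}\,w .
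\end{equation}
By Szeg\H{o}'s theorem, $\delta_M(w)$ decreases to $\exp\int\log w$.

We first allow zeros of arbitrary real order on $\T$. This freedom will be used to treat zeros inside the disc. Integration by parts against such weights is a standard device, see \cite{IW}. The point of the proof is to apply it at a maximizing configuration of the zeros.

\begin{theorem}\label{thm:jacobi}
Let $\kappa_1,\dots,\kappa_s>0$ have sum $\kappa$, let $z_1,\dots,z_s\in\T$, and put $w(z)=\prod_i|z-z_i|^{2\kappa_i}$. Then
\begin{equation}\label{eq:jacobi}
\delta_M(w)\le\prod_{j=M+1}^\infty\Big(1-\frac{\kappa^2}{(j+\kappa)^2}\Big)^{-1},\qquad M\ge0,
\end{equation}
with equality if $s=1$.
\end{theorem}

\begin{proof}
Fix the $\kappa_i$, and let $\bar\delta_M$ be the maximum of the continuous function $\delta_M(w)$ of $(z_1,\dots,z_s)\in\T^s$. Since $\int\log w=0$, the theorems of Szeg\H{o} and Dini give $\bar\delta_M\to1$. We show that at a maximizer of $\delta_M$ the number $a$ in \eqref{eq:szego} satisfies
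\begin{equation}\label{eq:abound}
|a|\le\frac{\kappa}{M+1+\kappa}.
\end{equation}
This gives $\bar\delta_M\le(1-\kappa^2/(M+1+\kappa)^2)^{-1}\bar\delta_{M+1}$, and \eqref{eq:jacobi} follows by iteration.

Write $z=\eul^{\imag\theta}$, $z_i=\eul^{\imag\theta_i}$, and
\begin{equation}\label{eq:cot}
c_i:=\cot\frac{\theta-\theta_i}2=\imag\Big(1+\frac{2z_i}{z-z_i}\Big)=\imag\Big(\frac{2z}{z-z_i}-1\Big).
\end{equation}
Each factor of $w$ is absolutely continuous in $\theta$, and each $c_iw$ is integrable. Hence $w$ is absolutely continuous with $\partial_\theta w=\sum_i\kappa_ic_iw$, and $\partial_{\theta_i}w=-\kappa_ic_iw$ holds in $L^1$. This remains true if some $z_i$ coincide. In particular, $\delta_M(w)$ has partial derivatives with respect to the $\theta_i$.

Take a maximizer, and let $\varphi$ be its minimizing polynomial and $\delta=\bar\delta_M$. Keep $\varphi$ fixed and vary $\theta_i$. The function $\int|\varphi|^2w-\delta_M(w)$ is non-negative and vanishes at the maximizer, so both terms have the same derivative there. That derivative is zero, which means
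\begin{equation}\label{eq:stat}
\int|\varphi|^2c_iw=0,\qquad i=1,\dots,s.
\end{equation}

On $\T$ put $g:=z\varphi\,\overline{\varphi^\#}=z^{1-M}\varphi^2$. Then
\[
\partial_\theta g=\imag(M+1)g+2\imag\,z(z\varphi'-M\varphi)\,\overline{\varphi^\#}.
\]
The polynomial $z(z\varphi'-M\varphi)$ lies in the span of $z,\dots,z^M$. Thus $\int(\partial_\theta g)w=\imag(M+1)a\delta$. From $\int\partial_\theta(gw)=0$ and \eqref{eq:cot} we obtain
\begin{equation}\label{eq:parts}
(M+1+\kappa)\,a\delta=-2\sum_{i=1}^s\kappa_iz_i\int\frac{gw}{z-z_i}.
\end{equation}

If $P$ is a polynomial of degree at most $M$, then $z(P(z)-P(z_i))/(z-z_i)$ also lies in the span of $z,\dots,z^M$. Therefore
\[
\int\frac{zP\,\overline{\varphi^\#}\,w}{z-z_i}=P(z_i)\,K_i,\qquad K_i:=\int\frac{z\,\overline{\varphi^\#}\,w}{z-z_i}.
\]
For $P=\varphi$ the left-hand side is the integral in \eqref{eq:parts}. For $P=\varphi^\#$ it equals $\frac12\int|\varphi|^2(1-\imag c_i)w=\delta/2$, by \eqref{eq:cot} and \eqref{eq:stat}. Since $|\varphi(z_i)|=|\varphi^\#(z_i)|$, every integral in \eqref{eq:parts} has modulus $\delta/2$. This proves \eqref{eq:abound}.

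If $s=1$, then every $z_1$ is a maximizer by rotation invariance, and the sum in \eqref{eq:parts} has one term. So \eqref{eq:abound} is an equality for all $M$, and so is \eqref{eq:jacobi}.
\end{proof}

\begin{theorem}\label{thm:multiple}
Let $\chi$ be a monic polynomial of degree $d\ge1$ with all zeros in the closed unit disc, and let $N\ge d$. Then
\[
\min\{\|P\|^2\mid P\text{ monic of degree }N,\ \chi\text{ divides }P\}\le\rho(d,N),
\]
with equality for $\chi=(z-1)^d$.
\end{theorem}

\begin{proof}
The minimum is $\delta_{N-d}(|\chi|^2)$. For $\kappa=d$ and $M=N-d$, the right-hand side of \eqref{eq:jacobi} is the telescoping product $\prod_{j>N}j^2/((j-d)(j+d))=\rho(d,N)$. This proves the assertion about equality.

For general $\chi$ and integers $t\ge1$, put $\chi_t=z\chi^t+(\chi^\#)^t$. This polynomial is monic of degree $td+1$. For $|z|<1$ we have $|\chi|\le|\chi^\#|\ne0$, and for $|z|>1$ we have $|\chi^\#|\le|\chi|\ne0$. So all zeros of $\chi_t$ lie on $\T$, and Theorem~\ref{thm:jacobi} applies to $w_t=|\chi_t|^{2/t}$ with $\kappa=d+1/t$.

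On $\T$ we have $w_t=|\chi|^2h_t$ with $0\le h_t\le4^{1/t}$ and $\int\log h_t=0$. Jensen's inequality gives $\int h_t\ge1$, and so $\int|4^{1/t}-h_t|\le4^{1/t}-1$. Thus $w_t\to|\chi|^2$ in $L^1$. The left-hand side of \eqref{eq:jacobi} is continuous in the moments and the right-hand side is continuous in $\kappa$. Letting $t\to\infty$ completes the proof.
\end{proof}

\begin{lemma}\label{lem:conc}
Let $H$ be a square matrix that is annihilated by a polynomial $\chi$ as in Theorem~\ref{thm:multiple}. Let $f_j=CH^{N-j}\eta$, $1\le j\le N$, with a matrix $C$ and a vector $\eta$. Then
\[
\frac1M\sum_{j=1}^M\|f_j\|^2\le\frac{d^2}N\sum_{j=1}^N\|f_j\|^2,\qquad 1\le M\le N.
\]
\end{lemma}

\begin{proof}
We may assume $N>d^2M$, since the claim is trivial otherwise. Put $S_j=\sum_{i=j+1}^N\|f_i\|^2$. For $0\le j<M$ let $t=N-j-1$, so that $t\ge N-M\ge d^2$. Theorem~\ref{thm:multiple} provides $P=z^t+p_1z^{t-1}+\dots+p_t$ with $P(H)=0$ and $\|P\|^2\le\rho(d,t)$. Then $f_{j+1}=-\sum_{i=1}^tp_if_{j+1+i}$, whence $\|f_{j+1}\|^2\le(\rho(d,t)-1)S_{j+1}$. Consequently
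\[
S_{j+1}\ge\frac{S_j}{\rho(d,t)}=S_j\prod_{i=1}^d\Big(1-\frac d{t+i}\Big)\ge S_j\Big(1-\frac{d^2}{N-j}\Big).
\]
Since $(1-jd^2/N)(1-d^2/(N-j))\ge1-(j+1)d^2/N$, induction gives $S_M\ge(1-Md^2/N)S_0$. This is the claim.
\end{proof}

Expansion in Legendre polynomials gives the classical identity
\begin{equation}\label{eq:legendre}
\max\Big\{|g(0)|^2\ \Big|\ g\text{ a polynomial},\ \deg g<k,\ \|g\|_{L^2[0,1]}=1\Big\}=\sum_{i=0}^{k-1}(2i+1)=k^2 .
\end{equation}
Sums of non-decaying exponentials obey the same bound.

\begin{corollary}
Let $f(t)=\sum_{i=1}^dc_i\eul^{a_it}$ with $\operatorname{Re}a_i\ge0$. Then $|f(0)|\le d\,\|f\|_{L^2[0,1]}$. If all $a_i$ are imaginary, then $\|f\|_{L^\infty[0,1]}\le d\,\|f\|_{L^2[0,1]}$. In both inequalities the constant $d$ is best possible.
\end{corollary}

\begin{proof}
Apply Lemma~\ref{lem:conc} with $H=\diag(\eul^{-a_i/N})$, $f_j=f(j/N)$, and $M=1$, and let $N\to\infty$. This gives the first inequality. For imaginary $a_i$ and $\tau\in[0,1]$, rescaling and reflection give
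\[
\tau|f(\tau)|^2\le d^2\|f\|_{L^2[0,\tau]}^2,\qquad(1-\tau)|f(\tau)|^2\le d^2\|f\|_{L^2[\tau,1]}^2,
\]
and we add the two. Sharpness follows from \eqref{eq:legendre}, because a polynomial $g$ of degree less than $d$ is the uniform limit on $[0,1]$ of $g((\eul^{\imag ht}-1)/(\imag h))$ as $h\to0$.
\end{proof}

\section{A Uniform Bound for Finite Horizons}\label{sec:uniform}

\begin{theorem}\label{thm:uniform}
Let the problem be feasible, and let $d$ be the degree of the minimal polynomial of $A_c$, so that $d\le n_1\le\rk E$.
\begin{enumerate}
\item For all $\xi^0$ and all $1\le M\le N$ we have $N\,\Gamma_N(\xi^0)\le d^2M\,\Gamma_M(\xi^0)$.
\item If $E=I_n$, then for all $u\in\C^m$ and $N\ge d$ we have
\[
u^*Ru+\W_N(Bu)\le\rho(d,N)\big(u^*Ru+\W_+(Bu)\big).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(a) We may assume $\Gamma_M(\xi^0)<\infty$. If $\mu_0,\dots,\mu_N$ is an adjoint sequence, then so is $\mu_0,\dots,\mu_M$. By Proposition~\ref{prop:normal}(c), Lemma~\ref{lem:conc} applies to $f_j=B_v^*\mu_j=B_v^*(A_c^*)^{N-j}\mu_N$. Together with Lemma~\ref{lem:dual} it gives
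\[
|\mu_0^*\xi^0|^2\le\Gamma_M(\xi^0)\sum_{j=1}^M\|f_j\|^2\le\frac{d^2M}N\,\Gamma_M(\xi^0)\sum_{j=1}^N\|f_j\|^2 .
\]
The converse direction of Lemma~\ref{lem:dual} yields the claim.

(b) Let $(0,v,r)$ correspond to the pair $(x,u)=(0,u)$. By \eqref{eq:lure}, $\|v\|^2=u^*Ru+\W_+(Bu)$. Choose $P=\sum_{j=0}^Np_jz^{N-j}$ with $p_0=1$, $P(A_c)=0$, and $\|P\|^2\le\rho(d,N)$. Starting from $\xi_0=0$, apply the inputs $(v_j,r_j)=p_j(v,r)$ for $0\le j\le N$. Then $\xi_{N+1}=P(A_c)(B_vv+B_rr)=0$, and the total cost is $\|P\|^2\|v\|^2$. The first step costs $u^*Ru$ and leads to the state $Bu$, so the total cost is at least $u^*Ru+\W_N(Bu)$.
\end{proof}

\begin{example}[Example~\ref{ex:chain} revisited]\label{ex:chain3}
The inputs $u_0,\dots,u_{N-1}$ steer $x^0=B$ to zero exactly when $(z-1)^n$ divides $z^N+u_0z^{N-1}+\dots+u_{N-1}$. By Theorem~\ref{thm:multiple}, $1+\W_N(B)=\rho(n,N)$. This tends to one, so $\W_+(B)=0$. Thus Theorem~\ref{thm:uniform}(b) is an equality for every $N\ge n$.
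\end{example}

\section{Lower Bounds for Nearly Optimal Controls}\label{sec:lower}

Throughout this section the problem is feasible. List the elementary divisors $(z-\lambda_i)^{s_i}$ of $\mathcal P(z)$ with $\lambda_i\in\T$ and $s_i\ge2$, and put $k_i=\lfloor s_i/2\rfloor$. By Propositions~\ref{prop:normal} and~\ref{prop:pencil}, there is an $A_c$-invariant decomposition
\[
\C^{n_1}=\X_-\oplus\bigoplus_i\X_i
\]
in which $A_c$ has spectral radius less than one on $\X_-$ and is a Jordan block of size $k_i$ with eigenvalue $\lambda_i$ on $\X_i$. Let $\Pi_-$ and $\Pi_i$ be the associated projections. Note that $\Pi_iB_r=0$.

Let $\mathcal C$ be the set of states that can be steered to zero in finite time. It consists of those $\xi$ for which $A_c^{n_1}\xi$ is reachable. So it is an $A_c$-invariant subspace, and $n_1$ steps suffice for each of its elements. By stabilizability, $\mathcal C$ contains all $\X_i$. For $\xi^0\in\mathcal C$ we therefore have $\Pi_-\xi^0\in\mathcal C$ and
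\begin{equation}\label{eq:stable}
\Gamma_N(\Pi_-\xi^0)\le\Gamma_{n_1}(A_c^{N-n_1}\Pi_-\xi^0)=O(\vartheta^N)\quad\text{for some }0<\vartheta<1 .
\end{equation}

\subsection{Exact Orders}

Given $\xi^0$, let $\I=\{i\mid\Pi_i\xi^0\ne0\}$. For $i\in\I$ put
\[
\ell_i:=\min\{\ell\mid(A_c-\lambda_iI)^\ell\,\Pi_i\xi^0=0\}\in\{1,\dots,k_i\},\qquad b_i:=2(k_i-\ell_i)+1 .
\]

\begin{theorem}\label{thm:orders}
Let the problem be feasible and let $\xi^0\in\C^{n_1}$.
\begin{enumerate}
\item The infimum is attained if and only if $\I=\emptyset$.
\item If $\I\ne\emptyset$ and $1\le p\le\infty$, then
\[
\mathcal N_p(\eps,\xi^0)\asymp\eps^{-\gamma_p}\quad(\eps\to0),\qquad\gamma_p=\max_{i\in\I}\frac{\ell_i-1+1/p}{b_i}.
\]
\item If $\I\ne\emptyset$ and $\xi^0\in\mathcal C$, then $\Gamma_N(\xi^0)\asymp N^{-\beta}$ as $N\to\infty$, where $\beta=\min_{i\in\I}b_i$.
\end{enumerate}
\end{theorem}

The proof uses two lemmas. In both we fix $i\in\I$, drop this index from $\lambda_i,k_i,\ell_i,b_i$, and write $Z=\lambda^{-1}A_c-I$ on $\X_i$. The letters $c,C$ denote positive constants that may depend on the problem and on $\xi^0$. We fix a smooth function $\psi$ with $\psi=1$ on $(-\infty,1]$ and $\psi=0$ on $[2,\infty)$. For a fixed polynomial $\pi$ and $T\ge1$, the Leibniz rule gives
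\begin{equation}\label{eq:cut}
\sup_{t\ge0}\Big|\frac{\mathrm d^k}{\mathrm dt^k}\big(\pi(t)\psi(t/T)\big)\Big|\le C\,T^{\deg\pi-k}.
\end{equation}
The same bound holds for the $k$-th differences at non-negative integers.

The first lemma says that a trajectory with small excess cost must still be large at late times.

\begin{lemma}\label{lem:lower}
Every admissible trajectory and every integer $T\ge k$ satisfy
\[
T^{b/2}\|v\|_2+T^{-\ell}\sum_{T<j\le3T}\|\xi_j\|\ge c .
\]
\end{lemma}

\begin{proof}
The sequence $y_j=\lambda^{-j}\Pi_i\xi_j$ satisfies $\Delta y_j=Zy_j+\lambda^{-j-1}\Pi_iB_vv_j$. By induction,
\[
\|\Delta^ty_j-Z^ty_j\|\le C(\|v_j\|+\dots+\|v_{j+t-1}\|),\qquad 0\le t\le k .
\]
Since $Z^k=0$ and $Z^{\ell-1}y_0\ne0$, we get
\begin{equation}\label{eq:ydiff}
\|\Delta^ky\|_2\le C\|v\|_2,\qquad\|\Delta^{\ell-1}y_0\|\ge c-C\|v\|_2 .
\end{equation}

Put $h=k-\ell+1$. Define $g_j=\binom{j+h-1}{h-1}\psi(j/T)$ for $j\ge0$ and $g_j=0$ for $j<0$. Then $\|g\|_2\le CT^{h-1/2}=CT^{b/2}$. Without the cutoff, $g$ would have the generating function $(1-z)^{-h}$. Hence $\nabla^hg$ is the unit impulse at zero plus a sequence $\tilde g$ that vanishes for $j\le T$. The sequence $\nabla^{\ell-1}\tilde g$ is supported in $T<j\le3T$ and equals $\nabla^kg$ there. By \eqref{eq:cut}, it is bounded by $CT^{-\ell}$. Summation by parts gives
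\[
\sum_jg_j\Delta^ky_j=(-1)^h\Delta^{\ell-1}y_0+(-1)^k\sum_{T<j\le3T}(\nabla^{\ell-1}\tilde g)_j\,y_j .
\]
The claim follows from \eqref{eq:ydiff} and the Cauchy--Schwarz inequality.
\end{proof}

\begin{lemma}\label{lem:upper}
For every integer $T\ge k$ there is a solution of \eqref{eq:normal} that starts at $\Pi_i\xi^0$, vanishes for $j\ge2T+n_1$, and satisfies
\[
\|v\|_2^2\le CT^{-b},\qquad\|(\xi,v,r)\|_\infty\le CT^{\ell-1}.
\]
\end{lemma}

\begin{proof}
Let $\omega$ be a cyclic vector of $Z$, and write $\Pi_i\xi^0=\sum_{t<\ell}a_tZ^{k-1-t}\omega$. Put
\[
\sigma_j=\psi(j/T)\sum_{t<\ell}a_t\binom jt,\qquad\hat\xi_j=\lambda^j\sum_{t<k}(\Delta^t\sigma_j)\,Z^{k-1-t}\omega .
\]
Then $\hat\xi_0=\Pi_i\xi^0$, $\|\hat\xi_j\|\le CT^{\ell-1}$, and $\hat\xi_j=0$ for $j\ge2T$. A telescoping sum gives
\[
\hat\xi_{j+1}-A_c\hat\xi_j=\zeta_j\omega,\qquad\zeta_j:=\lambda^{j+1}\Delta^k\sigma_j .
\]
Here $|\zeta_j|\le CT^{\ell-1-k}$ by \eqref{eq:cut}, and $\zeta_j=0$ for $j\ge2T$. Thus $\|\zeta\|_2^2\le CT^{-b}$.

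Since $\omega\in\mathcal C$, there is a solution $\tilde w=(\tilde\xi,\tilde v,\tilde r)$ of \eqref{eq:normal} that starts at $\omega$ and vanishes for $j\ge n_1$. Then
\[
(\xi_j,v_j,r_j):=(\hat\xi_j,0,0)-\sum_{t=0}^{j-1}\zeta_t\,\tilde w_{j-1-t}
\]
solves \eqref{eq:normal} and has the stated properties.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:orders}]
(a) If $\I=\emptyset$, then $v=0$, $r=0$ is optimal. Conversely, an optimal trajectory has $v=0$, so $A_c^j\Pi_i\xi^0=\Pi_i\xi_j\to0$. Since $|\lambda_i|=1$, this forces $\Pi_i\xi^0=0$.

(b) The norms of $(x_j,u_j)$ and $(\xi_j,v_j,r_j)$ are equivalent. Let $\|v\|_2^2\le\eps$ and $i\in\I$. Apply Lemma~\ref{lem:lower} with $T=\lfloor c'\eps^{-1/b_i}\rfloor$, where $c'$ is so small that the first term is at most $c/2$. For small $\eps$ we have $T\ge k_i$, and H\"older's inequality gives $\|\xi\|_p\ge c''T^{\ell_i-1+1/p}$. This is the lower bound.

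For the upper bound, take the trajectories of Lemma~\ref{lem:upper} with $T_i=\lceil C'\eps^{-1/b_i}\rceil$, $i\in\I$, and add them to the exponentially decaying trajectory $(A_c^j\Pi_-\xi^0,0,0)$. For large $C'$ the sum has $\|v\|_2^2\le\eps$. Its $\ell^p$-norm is at most $C+C\sum_iT_i^{\ell_i-1+1/p}$.

(c) The lower bound is Lemma~\ref{lem:lower} with $T=N$. The upper bound follows from \eqref{eq:stable} and Lemma~\ref{lem:upper} with $T=\lfloor(N-n_1)/2\rfloor$, by adding the trajectories.
\end{proof}

\begin{corollary}
Let the problem be feasible. Optimal controls exist for all consistent $x^0$ if and only if $\mathcal P(z)$ has no elementary divisor of degree at least two on $\T$. Otherwise the exponents $\gamma_p$ that occur are exactly the numbers
\[
\frac{\ell-1+1/p}{2(k_i-\ell)+1},\qquad1\le\ell\le k_i .
\]
With $k=\max_ik_i$, we then have $\gamma_p=k-1+1/p$ for all $\xi^0$ outside a proper subspace.
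\end{corollary}

\begin{proof}
The first statement follows from Theorem~\ref{thm:orders}(a). Each listed number is obtained from a suitable $\xi^0\in\X_i$, and by Theorem~\ref{thm:orders}(b) no other occurs. The largest one is obtained whenever $(A_c-\lambda_iI)^{k-1}\Pi_i\xi^0\ne0$ for a fixed $i$ with $k_i=k$.
\end{proof}

\subsection{Exact Constants}

If $\eta\ne0$ and $\eta^*A_c=\lambda\eta^*$ with $\lambda\in\T$, then $B_r^*\eta=0$, and so $B_v^*\eta\ne0$ by stabilizability. Choose Jordan chains of $A_c^*$ for its unimodular eigenvalues, and let $\eta_i$ be the eigenvector in the chain of length $k_i$ for $\bar\lambda_i$. We can arrange that, for each eigenvalue, the vectors $B_v^*\eta_i$ are orthonormal. To do so, apply the Gram--Schmidt process in order of decreasing $k_i$. Apart from scaling, this changes a chain only by initial parts of chains that are at least as long.

The squares in the next formula correspond to the exponents in Widom's asymptotics for scalar Toeplitz determinants \cite{Wid}.

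\begin{theorem}\label{thm:limit}
Let the problem be feasible and $\xi^0\in\mathcal C$. Then
\[
\lim_{N\to\infty}N\,\Gamma_N(\xi^0)=\sum_ik_i^2\,|\eta_i^*\xi^0|^2 .
\]
\end{theorem}

\begin{proof}
Denote the right-hand side by $\Lambda$. Split an adjoint sequence as $\mu=\mu'+\mu''$ according to the unimodular and the stable spectral subspace of $A_c^*$. Since $B_r^*$ vanishes on the former, both parts are adjoint sequences. Put $f'=(B_v^*\mu_j')_{j=1}^N$ and $f''=(B_v^*\mu_j'')_{j=1}^N$.

On the span of the $i$-th chain, the inverse of $A_c^*$ has the form $\lambda_i\exp Z_i$ with $Z_i$ nilpotent, and $\eta_i=Z_i^{k_i-1}\omega_i$ for a cyclic vector $\omega_i$. For $0\le t<k_i$ we have
\[
t!\,N^{-t}\exp(jZ_i)\,Z_i^{k_i-1-t}\omega_i=(j/N)^t\eta_i+O(1/N),
\]
uniformly in $0\le j\le N$. Hence the sequences $\mu'$ are parametrized bijectively by tuples $g=(g_i)$ of polynomials with $\deg g_i<k_i$, in such a way that
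\[
\mu_j'=\sum_i\lambda_i^j\,g_i(j/N)\,\eta_i+O(|g|/N),\qquad|g|^2:=\sum_i\|g_i\|^2_{L^2[0,1]} .
\]
In $\|f'\|_2^2$, the mixed terms with equal eigenvalues vanish by orthogonality. Those with different eigenvalues sum to $O(|g|^2)$ by Abel summation. The remaining terms are Riemann sums. Therefore
\[
\|f'\|_2^2=(N+O(1))\,|g|^2,\qquad\|f'\|_\infty=O(|g|).
\]
Moreover, by \eqref{eq:legendre}, the maximum of $|(\mu_0')^*\xi^0|$ over $|g|\le1$ is $\sqrt\Lambda+O(1/N)$. Lemma~\ref{lem:dual} with $\mu''=0$ now gives $\liminf N\Gamma_N(\xi^0)\ge\Lambda$.

The sequences $(B_v^*(A_c^*)^t\eta)_{t\ge0}$, with $\eta$ in the stable subspace, form a finite-dimensional subspace of $\ell^1$. Each is determined by its first $n_1$ terms. So $\|f''\|_1\le C\|f''\|_2$ for all $N\ge n_1$, and the inner product of $f'$ and $f''$ is $O(|g|\,\|f''\|_2)$. It follows that
\[
\|f'+f''\|_2^2=(1+o(1))\big(N|g|^2+\|f''\|_2^2\big)
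\]
uniformly in $\mu$. By Lemma~\ref{lem:dual} and \eqref{eq:stable},
\[
|(\mu_0'')^*\xi^0|^2=|(\mu_0'')^*\Pi_-\xi^0|^2\le C\vartheta^N\|f''\|_2^2 .
\]
The Cauchy--Schwarz inequality yields $|\mu_0^*\xi^0|^2\le N^{-1}(\Lambda+o(1))\|f'+f''\|_2^2$. By Lemma~\ref{lem:dual}, $\limsup N\Gamma_N(\xi^0)\le\Lambda$.
\end{proof}

\begin{corollary}\label{cor:sharp}
Let the problem be feasible, and let $C_*$ be the least constant such that $N\Gamma_N(\xi^0)\le C_*M\Gamma_M(\xi^0)$ whenever $M\le N$ and $\Gamma_M(\xi^0)<\infty$. Then
\[
k_i^2\le C_*\le d^2\qquad\text{for every }i.
\]
\end{corollary}

\begin{proof}
The upper bound is Theorem~\ref{thm:uniform}(a). For the lower bound, let $A_c^D$ be the Drazin inverse of $A_c$ and let $T\ge1$. Put $v_j=\lambda_i^{j+1}B_v^*\eta_i$ for $j<T$, $v_j=0$ for $j\ge T$, and $r=0$. Start at
\[
\xi^0=-\sum_{j<T}(A_c^D)^{j+1}B_vv_j .
\]
Then $\xi_T\in\im(I-A_cA_c^D)=\ker A_c^{n_1}$, so $\Gamma_{T+n_1}(\xi^0)\le T$. Also $\eta_i^*\xi^0=-T$. Theorem~\ref{thm:limit} gives $k_i^2T^2\le C_*(T+n_1)T$, and we let $T\to\infty$.
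\end{proof}

\begin{example}[Example~\ref{ex:chain} revisited]
By Example~\ref{ex:chain2}, we have $k_1=d=n=\rk E$. Hence $C_*=n^2$, and the constant in \eqref{eq:main} cannot be lowered for any $n$. For the unit vectors $e_1,\dots,e_n$, Theorem~\ref{thm:orders} gives
\[
\Gamma_N(e_\ell)\asymp N^{-(2n-2\ell+1)},\qquad\mathcal N_2(\eps,e_\ell)^2\asymp\eps^{-(2\ell-1)/(2n-2\ell+1)} .
\]
Theorem~\ref{thm:limit} gives $N\Gamma_N(e_n)\to n^2$, in agreement with the exact value $\Gamma_N(e_n)=\rho(n,N)-1$ from Example~\ref{ex:chain3}.
\end{example}

\section{Conclusions and Outlook}

In Section~\ref{sec:uniform} we have shown that feasibility alone guarantees a rate of approximation. Multiplying the horizon by at least $(\rk E)^2/\vartheta$ reduces a finite excess cost to at most the fraction $\vartheta\in(0,1)$ of its value, whatever the weights, the index, and the spectrum are. The chain of summators shows that this constant is optimal. The reason is the extremal property of $(z-1)^d$ proved in Section~\ref{sec:extremal}.

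In Section~\ref{sec:lower} we have determined, for each initial state without an optimal control, the order of the size of nearly optimal trajectories. For the states that can be brought to rest we have also determined the order of their length. The possible exponents are fixed by the unimodular blocks of the palindromic pencil.

Two questions remain open here. The constant in Theorem~\ref{thm:uniform}(a) is optimal when $M$ and $N$ vary, but we have not found the best bound for $\Gamma_N/\Gamma_M$ at a fixed pair $(M,N)$. For the norms $\mathcal N_p$ we have found the exact orders, but not the leading constants.

\end{document}
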